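# WHICH WARM STARTS CAN BE LEARNED? A DICHOTOMY FOR PROBLEMS WITH MANY OPTIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To learn a warm start, one has to find a prediction that is close to *some* optimal solution of each training instance. Recent work determined the exact complexity of this task for matching duals and for maximum flows. We classify its approximability for all polynomial-time solvable valued constraint satisfaction problems over a fixed finite domain in which variables can be fixed and tied together. Let $N$ be the number of variables times the number of training instances. If the sets of optimal solutions are closed under a common *near-unanimity* operation, such as the median, a deterministic polynomial-time algorithm finds a prediction within a factor $\exp(O(\sqrt{\log N\log\log N}))$ of the best one. Otherwise, for every $\varepsilon>0$, the factor $2^{\log^{1-\varepsilon}N}$ is unattainable unless NP has quasi-polynomial-time algorithms. The same dichotomy holds for minimizing the number of violated constraints (MinCSP) over any finite domain. We also show that learning maximum flows with $\ell_1$ error is NP-hard to approximate within $m^{1-\varepsilon}$, already for five training instances.

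## 1 INTRODUCTION

Suppose you have a solver that runs faster when it starts near an optimal solution, and an archive of past inputs. You would like to turn the archive into a good starting point. Can you tell, from the kind of problem you are solving, whether this can be done efficiently?

Since the work of Dinitz et al. (2021), warm-starting algorithms have been analyzed in terms of the distance between a prediction and an optimal solution (Chen et al., 2022; Davies et al., 2023). If every training instance has one optimum, the best prediction is found coordinate by coordinate. With ties, the instances have sets of optima $\mathcal Y_1,\dots,\mathcal Y_k$, and the task becomes

$$\min_x\ \sum_{j\in[k]}\ \min_{y\in\mathcal Y_j}\|x-y\|. \tag{†}$$

Anonymous (2027) studies (†) for integral predictions. That paper solves it for bipartite matching duals with $\ell_1$ error. It proves NP-hardness for the same duals with $\ell_0$ error, and for maximum flows with $\ell_1$ error. It also points out that an approximate solution would suffice, because the error enters the running time as a factor, and it asks for a study of (†) for further problems. We take up that question in general:

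*Which property of an optimization problem decides whether a nearly best prediction can be learned efficiently?*

### 1.1 Brief summary of our contributions

An operation $\varphi$ with at least three arguments is a *near-unanimity* (NU) operation if it returns $a$ whenever all but at most one of its arguments equal $a$. A set of vectors is *closed* under $\varphi$ if applying $\varphi$ coordinate-wise to its members gives a member. With $n$ variables and $N=nk$, our results are:

- For tractable optimization problems over a fixed finite domain, as defined in Section 2:
  - A deterministic $\exp(O(\sqrt{\log N\log\log N}))$-approximation for (†) if one NU operation preserves all sets of optima (Theorem 6).
  - Hardness within $2^{\log^{1-\varepsilon}N}$ in every other case (Theorem 7).
  - The same dichotomy for MinCSP (Corollary 8).
- For maximum flow:
  - NP-hardness of approximating (†) within $m^{1-\varepsilon}$ on networks with $m$ edges (Theorem 10).

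The algorithm covers, for example, minimizers of submodular functions over any fixed finite lattice, since these are closed under $(a\wedge b)\vee(b\wedge c)\vee(a\wedge c)$. It also covers solutions of 2-SAT formulas, and matching duals in a bounded range.

**Main conceptual contribution.** Closure under an NU operation means that a partial solution can be completed whenever each of its small pieces can. This property decides learnability. The main work is the algorithm. Values with tiny probability in a linear relaxation may be indispensable, yet they are too expensive to keep everywhere. We therefore round one probability scale at a time, and let a variable sit out the few scales at which it has such a value.

### 1.2 Related work

Sakaue & Oki (2023) handle multiple optima by learning fractional predictions for convex problems. The closest work on integral predictions is Anonymous (2027), discussed above.

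When each training instance is one constraint, (†) equals MinCSP up to a constant factor. Khanna et al. (2001) classified the approximability of Boolean MinCSP. For larger domains, Dalmau et al. (2018) proved that an NU operation is necessary for a constant factor. Dalmau et al. (2019) showed that, given an NU operation, one can violate an $O(\delta^{1/c})$ fraction of constraints when the optimum violates a $\delta$ fraction, with $c$ depending on the problem. As an approximation ratio, this is polynomial in the input size. To our knowledge, no subpolynomial ratio was known for all NU languages. Recent work treats the related minimum-cost problem with a conservative majority operation (Kozik & Živný, 2026).

**Origins of the techniques.** Gaps between large and small probabilities are exploited by Barto & Kozik (2016) and Dalmau et al. (2019). We use region growing (Leighton & Rao, 1999) and balance scales as in Alon et al. (1995). Our treatment of trees follows Barto et al. (2012), whose absorption theorem is an essential ingredient. The algebraic case split in our hardness proof resembles that of Chen et al. (2019). Its two gadgets adapt known reductions to nearest codeword (Arora et al., 1997) and label cut (Zhang et al., 2011).

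### 1.3 Open problems

**Polylogarithmic ratio.** We do not know whether the ratio in Theorem 6 can be made polylogarithmic. A constant cannot be expected. The problem contains Min-UnCut, for which a recent preprint shows every constant factor to be NP-hard (OpenAI, 2026).

**Growing domains.** Our bounds treat the domain size as a constant. In particular, they do not cover matching duals with unbounded costs.

## 2 VALUED CONSTRAINT SATISFACTION

Fix a finite set $D$ of size $d\ge2$. A *language* $\Gamma$ is a finite set of cost functions $D^q\to\mathbb Q\cup\{\infty\}$, possibly of different arities. An *instance* $I$ is a sum of such functions applied to variables from $x_1,\dots,x_n$. It is *feasible* if its minimum is finite, and then $\mathrm{Opt}(I)$ denotes its set of minimizers.

We assume throughout that $\Gamma$ contains the hard constraints $x=y$ and $x=a$, for all $a\in D$, as $\{0,\infty\}$-valued functions. We call $\Gamma$ *tractable* if the minimum of an instance can be computed in polynomial time.

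**Problem 1** (Learning predictions for $\Gamma$)**.** *Given feasible instances $I_1,\dots,I_k$ on the same $n$ variables, with $\mathcal Y_j=\mathrm{Opt}(I_j)$, find $x\in D^n$ minimizing*

$$\mathrm{err}(x)=\sum_{j\in[k]}\min_{y\in\mathcal Y_j}\|x-y\|_0 .$$

Here $\|x-y\|_0$ is the Hamming distance. For $D\subseteq\mathbb Z$ it is within a constant factor of the $\ell_1$ distance, so the results of this section hold for both errors.

### 2.1 LEARNING ALGORITHM FOR PROBLEMS WITH A NEAR-UNANIMITY OPERATION

Fix an NU operation $\varphi$ on $D$ with $r+1\ge3$ arguments, and suppose that every $\mathcal Y_j$ is closed. Here and below, "closed" refers to $\varphi$, and constants may depend on $d$ and $r$.

For closed sets $A\subseteq B$, we say that $A$ *absorbs* $B$ if $\varphi$ returns an element of $A$ whenever one argument is in $B$ and all others are in $A$. Every singleton absorbs every closed set containing it. We need two published facts.

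**Lemma 2** (Baker & Pixley, 1975)**.** *Let $R\subseteq D^m$ be nonempty and closed. A partial assignment extends to a member of $R$ if each of its restrictions to at most $r$ coordinates does.*

**Lemma 3** (Barto et al., 2012)**.** *Let $A\subseteq D$ be nonempty and closed, and let $Q\subseteq Q'\subseteq A^m$ be closed. Suppose that $Q$ absorbs $Q'$, that $Q$ projects onto $A$ in every coordinate, and that $Q'$ contains $(b,\dots,b)$ for every $b\in A$. Then $Q$ contains $(b,\dots,b)$ for some $b\in A$.*

**The linear program.** Consider the $n(k+1)\le 2N$ variables $x_i$ and $y^j_i$, and the $N$ *pairs* $\{x_i,y_i^j\}$. For each set $U$ of at most $2r$ variables, the LP has a probability distribution on $D^U$. These distributions must agree on common marginals. We write $X_v$ for the random value of variable $v$, so that $\Pr[\cdot]$ is defined for any event involving at most $2r$ variables.

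Any set of at most $r$ variables of the same $y^j$ must, with probability one, take values in the corresponding projection of $\mathcal Y_j$. The objective is

$$\mathrm{LP}=\min\sum_{\text{pairs }e}z_e,\qquad\text{where } z_{\{u,v\}}=\Pr[X_u\ne X_v].$$

The program has polynomial size, and $\mathrm{LP}\le\mathrm{OPT}:=\min_x\mathrm{err}(x)$. Fix an optimal solution.

A *constraint* consists of a nonempty set $U$ of at most $r$ variables and a closed set $S\subseteq D^U$. There are polynomially many constraints. We use three terms:

- A constraint is *$\sigma$-likely* if $\Pr[X_U\notin S]\le\sigma$.
- A partial assignment is *$\sigma$-safe* if it satisfies every $\sigma$-likely constraint whose variables are all assigned.
- A variable $v$ has a *gap* in $(\ell,\sigma]$ if none of the probabilities $\Pr[X_v=b]$ lies in this interval.

The next lemma is one step of the rounding. It gives up a factor $K$ in safety and assigns all but roughly a $1/K$ fraction of the variables that have a gap.

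**Lemma 4.** *There is a constant $C\ge1$ with the following property. Let $K\ge C\log N$, $0<\sigma\le1/(2d)$ and $\ell=\sigma/K$. Let $a$ be a $\sigma$-safe assignment on a set $Z$. Let $Y$ be a set of unassigned variables with a gap in $(\ell,\sigma]$, with weights $w_v\ge0$. In time polynomial in $N$ and $K$, one can find $F\subseteq Y$ and an $\ell$-safe extension of $a$ to $Z\cup(Y\setminus F)$ such that*

$$w(F)\le\frac{C\log N}{K}\,w(Y).$$

We first set up notation for the proof. For $v\in Y$, let $P_v$ be the smallest closed set containing all $b$ with $\Pr[X_v=b]>\sigma$. It is nonempty, and the gap gives $\Pr[X_v\notin P_v]\le d\ell$. For $v\in Z$, let $P_v=D$.

Let $\mathcal C$ consist of the constraints $(U,\,S\cap\prod_{v\in U}P_v)$, for all $\ell$-likely $(U,S)$ with $U\subseteq Z\cup Y$. Each member of $\mathcal C$ is $\ell'$-likely, where $\ell'=(1+rd)\ell$. Put

$$h=\Big\lfloor\frac{K}{2r(1+rd)}\Big\rfloor\ge1,\qquad\text{so that}\quad (rh+1)\ell'\le\sigma. \tag{1}$$

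In particular $\ell'\le\sigma$, so every value of probability greater than $\sigma$ occurs in each member of $\mathcal C$ involving its variable. Projections of closed sets are closed. Hence

$$\text{every constraint in }\mathcal C\text{ projects onto }P_v\text{ at each of its variables }v\in Y. \tag{2}$$

A *tree* has nodes labeled by variables. It starts as a root labeled in $Y$. It grows by choosing a node with label $v\in Y$ and attaching a constraint of $\mathcal C$ that involves $v$, with a fresh child node for each other variable of that constraint. Its *depth* is the largest number of constraints along a branch.

A *solution* of a tree gives every node labeled $v$ a value in $P_v$ and satisfies all attached constraints. Nodes with the same label may get different values. The set of solutions is closed. By (2), a solution of any initial part of a tree extends to the whole tree.

**Lemma 5.** *Every tree of depth at most $h$ has*

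*(a) a solution in which every node with a label $v\in Z$ gets $a_v$;*

*(b) for each $v\in Y$ and $b\in P_v$, a solution in which every node labeled $v$ gets $b$.*

*Proof.* Mark at most $r$ nodes, and let $Q$ be the projection of the solution set onto them. We claim that the tuple of values $X$ at their labels lies in $Q$ with probability at least $1-\sigma$.

The paths from the root to the marked nodes contain at most $rh$ constraints, and by (2) we may discard the rest. Starting from the root, add these constraints one by one, parents first. At each stage, represent every marked node by the deepest node built so far on its path. Call the stage *good* if the part built so far has a solution that agrees with $X$ at all representatives.

The first stage fails to be good with probability at most $d\ell\le\ell'$. Each new constraint is attached at a representative. So if a stage is good and $X$ satisfies the next constraint, the next stage is good. This implication involves at most $2r$ variables, so the failure probability grows by at most $\ell'$. The claim follows from (1).

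Suppose all marked nodes have labels in $Z$. After identifying coordinates with equal labels, $Q$ is a $\sigma$-likely constraint, so $a$ satisfies it. Suppose instead that all marked nodes have the same label $v\in Y$. Then $Q$ contains $(b,\dots,b)$ whenever $\Pr[X_v=b]>\sigma$. Since $Q$ is closed, it does so for all $b\in P_v$. In both cases, Lemma 2 passes from $r$ nodes to all nodes. □

*Proof of Lemma 4.* If $w(Y)=0$, take $F=Y$. Otherwise we maintain a set $W\subseteq Y$ of surviving variables and, for each $v\in W$, a nonempty set $J_v$ absorbing $P_v$. For $v\in Z$ we always use $J_v=\{a_v\}$.

A constraint of $\mathcal C$ is *active* if all its variables lie in $Z\cup W$. A value $b$ of $v$ is *supported in $J$* if every active constraint involving $v$ contains a tuple that has $b$ at $v$ and has all entries in the sets $J_u$. We call $J$ *consistent* if every $b\in J_v$ is supported in $J$, for every $v\in W$.

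**Propagation.** Given absorbing sets $J^0$, define for $v\in W$

$$J^{i+1}_v=\{b\in J_v^0: b\text{ is supported in }J^i\},\qquad F_i=\{v\in W:J_v^{i+1}\ne J_v^i\}.$$

By induction these sets decrease with $i$. They also continue to absorb $P_v$. To see this, take $r$ values in $J_v^{i+1}$ and one in $P_v$. In an active constraint, choose supporting tuples for the first $r$ values, and use (2) to choose a tuple for the remaining one. Applying $\varphi$ gives a supporting tuple for the resulting value, which also lies in $J^0_v$.

If all $J_v^i$ are nonempty, then removing $F_i$ from $W$ makes $J^i$ consistent.

To certify nonemptiness, define trees $T_u^i$ for $u\in W$. The tree $T_u^0$ is a single node. The tree $T_u^{i+1}$ has all active constraints involving $u$ attached to its root, and a copy of $T_v^i$ at each child with a label $v\in W$. By induction, a solution of $T_u^i$ with all values in $J^0$ has its root value in $J_u^i$.

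**The first phase.** Start with $W=Y$ and $J_v=J_v^0=P_v$ for $v\in Y$. By Lemma 5(a), all $J_u^h$ are nonempty. Choose an index $i<h$ as described below, remove $F_i$ from $W$, and set $J=J^i$. Now $J$ is consistent.

**Later phases.** Suppose $J$ is consistent and $|J_v|>1$ for some $v\in W$. Consider the disjoint union of the trees $T_u^h$, for $u\in W$, and let $m\ge1$ be its number of nodes labeled $v$. Let $Q$ be the projection onto these nodes of the solutions with all values in $J$. Let $Q'$ be the projection of all solutions, intersected with $J_v^m$. The hypotheses of Lemma 3 hold:

- $Q$ absorbs $Q'$, because each $J_u$ absorbs $P_u$.
- $Q$ projects onto $J_v$ in each coordinate. By consistency, a value at one node extends outwards, one constraint at a time. Each constraint is entered through a node labeled in $W$, since a node labeled in $Z$ belongs to only one constraint.
- $Q'$ contains all constant tuples from $J_v^m$, by Lemma 5(b).

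Hence $Q$ contains some $(b,\dots,b)$. Let $J^0$ be $J$ with $J_v$ replaced by $\{b\}$. Then all $J_u^h$ are nonempty. The algorithm finds a value $b$ with this last property by trying all values and propagating, so it never builds the trees. As before, choose $i<h$, remove $F_i$, and set $J=J^i$.

Each later phase turns a new set $J_v$ into a singleton, so there are at most $|Y|+1$ phases. At the end, the singletons define an assignment on $W$. By consistency, it satisfies every $\ell$-likely constraint on $Z\cup W$ that meets $W$. Those inside $Z$ hold because $a$ is $\sigma$-safe. So the extension is $\ell$-safe, and we take $F=Y\setminus W$.

**Choosing the index.** In a phase that starts with $W$ and $J$, let

$$G_i=\frac{w(Y)}{|Y|}+\sum_{v\in W}w_v\big(|J_v|-|J_v^i|\big).$$

Then $G_{i+1}\ge G_i+w(F_i)$ and $G_h/G_0\le(d+1)|Y|$. Define $\gamma$ by $(1+\gamma)^h=(d+1)|Y|$, so that $\gamma=O(\log N/K)$. Some $i<h$ has $G_{i+1}\le(1+\gamma)G_i$, and thus $w(F_i)\le\gamma G_i$. We choose such an $i$.

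Each set $J_v$ loses at most $d$ elements over all phases. The chosen values $G_i$ therefore sum to at most $(d+2)w(Y)$, and $w(F)\le(d+2)\gamma\,w(Y)$. □

**Theorem 6.** *Let $\mathcal Y_1,\dots,\mathcal Y_k\subseteq D^n$ be nonempty sets closed under $\varphi$, given by their projections onto all sets of at most $r$ coordinates. A deterministic polynomial-time algorithm finds $x$ with*

$$\mathrm{err}(x)\le\exp\big(O(\sqrt{\log N\log\log N})\big)\cdot\mathrm{OPT}.$$

*In particular, this applies to Problem 1 for every tractable $\Gamma$ whose sets of optima are closed under a common NU operation.*

*Proof.* For tractable $\Gamma$, the projections are computed by fixing at most $r$ variables and checking whether the minimum changes. Inputs with bounded $N$ are solved by brute force. For large $N$, set

$$K=\big\lceil e^{\sqrt{\log N\log\log N}}\big\rceil,\quad L=\lceil2\log_KN\rceil,\quad\sigma_i=\frac{K^{-i}}{2d},\quad\eta=\frac{C\log N}{K}<1.$$

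Start with the empty assignment, which is $\sigma_0$-safe. In step $i=1,\dots,L$, apply Lemma 4 to the set $Y$ of all unassigned variables with a gap in $(\sigma_i,\sigma_{i-1}]$. The weights are specified below. A variable has only $d$ probabilities, so it lacks a gap in at most $d$ steps.

The projections of $\mathcal Y_j$ are $0$-likely constraints. By Lemma 2, the assigned part of $y^j$ therefore extends to a member of $\mathcal Y_j$. We complete $x$ arbitrarily and output it.

For a pair $e$, let its *deadline* $L_e$ be the largest $i\le L$ with $z_e\le\sigma_i$, or $0$ if there is none. If both variables of $e$ are assigned within the first $L_e$ steps, safety makes their values equal.

For $v\in e$, call $(e,v)$ *pending after step $i$* if $v$ is not assigned within the first $\min(i,L_e)$ steps. Let $g_i(e,v)$ be the number of steps in $(i,L_e]$ in which $v$ has a gap. Define

$$\Phi_i=\sum_{(e,v)\text{ pending after step }i}\eta^{\,g_i(e,v)}.$$

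The value $\Phi_L$ counts the missed deadlines, so $\mathrm{err}(x)\le\Phi_L$.

In step $i$, give $v\in Y$ the weight $w_v=\sum_{e\ni v,\ L_e\ge i}\eta^{\,g_i(e,v)}$. The terms $(e,v)$ in these sums contribute $\eta\,w(Y)$ to $\Phi_{i-1}$, and $w(F)\le\eta\,w(Y)$ to $\Phi_i$. All other terms are unchanged. Hence $\Phi_L\le\Phi_0$.

We have $g_0(e,v)\ge L_e-d$. Also $K^{-L_e}\le2dKz_e+K^{-L}$, because $z_e>\sigma_{L_e+1}$ whenever $L_e<L$. It follows that

$$\mathrm{err}(x)\le2\sum_e\eta^{L_e-d}\le2K^d(C\log N)^L\sum_eK^{-L_e}\le\rho\Big(\mathrm{LP}+\frac1N\Big),$$

where $\rho=4dK^{d+1}(C\log N)^L=\exp(O(\sqrt{\log N\log\log N}))$. If $\mathrm{OPT}\ge1$, this is at most $2\rho\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, it is less than $1$, so $\mathrm{err}(x)=0$. □

### 2.2 HARDNESS FOR PROBLEMS WITHOUT A NEAR-UNANIMITY OPERATION

Write QP for deterministic quasi-polynomial time. In Appendix A we show that every remaining language can express either linear equations or paths whose edges are controlled by shared switches. Both encode Label Cover.

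**Theorem 7.** *Let $\Gamma$ be tractable, and suppose that no single NU operation preserves $\mathrm{Opt}(I)$ for all feasible $I$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, Problem 1 has no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation, for any $\varepsilon>0$.*

Theorems 6 and 7 together give the dichotomy. It carries over to $\mathrm{MinCSP}(\Delta)$, where one is given a list of constraints using relations from $\Delta$ and must violate as few as possible. The proof is in Appendix B.

**Corollary 8.** *Let $\Delta$ be a finite set of relations on $D$ containing equality and all singletons, and let $M$ denote the input size. If one NU operation preserves all relations of $\Delta$, then $\mathrm{MinCSP}(\Delta)$ has a polynomial-time $\exp(O(\sqrt{\log M\log\log M}))$-approximation. Otherwise it has no polynomial-time $2^{\log^{1-\varepsilon}M}$-approximation, for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

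## 3 MAXIMUM FLOW

Flow networks cannot tie arbitrary variables together, so they need a separate argument. The following problem comes from the algorithm of Davies et al. (2023), and Anonymous (2027) proved that solving it exactly is NP-hard.

**Problem 9** (Learning flow predictions)**.** *Given a directed graph with $m$ edges, terminals $s,t$, and $k$ integral capacity vectors, find $\hat f\in\mathbb Z_{\ge0}^m$ minimizing the sum of its $\ell_1$ distances to the $k$ sets of integral maximum flows.*

**Theorem 10.** *For every $\varepsilon>0$, Problem 9 is NP-hard to approximate within $m^{1-\varepsilon}$, even for $k=5$ and capacities in $\{0,1\}$.*

The proof, in Appendix C, is a reduction from 3-coloring. Anonymous (2027) gets around exact hardness by changing the error measure. Theorem 10 shows that approximating the original measure is not an alternative.

## A PROOF OF THEOREM 7

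Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$ and $0<\varepsilon<1$.

**From optima to finitely many relations.** Since $\Gamma$ is tractable and contains all constants, it has a cyclic fractional polymorphism (Kozik & Ochremiak, 2015). For such languages, Kolmogorov et al. (2017) prove that the basic LP relaxation is exact once every variable is restricted to the values it takes in feasible solutions.

By LP duality, on these restricted domains the objective of a feasible instance equals its minimum plus a sum of nonnegative functions. Each of these functions depends on one variable, or on the variables of one term. An assignment is optimal exactly when all of them vanish. Therefore an assignment is optimal if, on each variable and on the variables of each term, it agrees with some optimal solution.

Let $q$ be the largest arity in $\Gamma$. Let $\Delta$ be the finite set of all projections of sets $\mathrm{Opt}(I)$ onto at most $q$ coordinates. It contains equality and all singletons. We have just shown that every $\mathrm{Opt}(I)$ is a conjunction of relations from $\Delta$. So no NU operation preserves $\Delta$.

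Let $\mathbf A$ be the algebra on $D$ consisting of all operations that preserve $\Delta$. These operations are idempotent, that is, $f(a,\dots,a)=a$. We use the following standard results.

1. Every relation preserved by $\mathbf A$ is a projection of a conjunction of relations from $\Delta$ (Geiger, 1968).
2. If the variety generated by $\mathbf A$ is congruence distributive, then an NU operation preserves $\Delta$ (Barto, 2013). This uses the finiteness of $\Delta$.
3. If this variety is not congruence meet-semidistributive, then some subalgebra of $\mathbf A$ has a homomorphic image $G$, with $|G|\ge2$, that carries an abelian group structure whose relation $x+y=z+w$ is preserved (Hobby & McKenzie, 1988; Valeriote, 2009).
4. A variety is congruence modular if all its algebras have the following *shifting property* (Gumm, 1983). For congruences with $\alpha\cap\beta\subseteq\theta$, the relations $a\,\beta\,b$, $c\,\beta\,e$, $a\,\alpha\,c$, $b\,\alpha\,e$ and $c\,\theta\,e$ together imply $a\,\theta\,b$.

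A modular, meet-semidistributive lattice is distributive. By fact 2, our variety thus fails to be congruence meet-semidistributive or fails to be congruence modular.

By fact 1, we may build systems of constraints from any fixed relations preserved by $\mathbf A$. To turn a system into a $\Gamma$-instance, replace each relation from $\Delta$ by a fixed instance defining it, with fresh auxiliary variables, and add these instances up. If the system is satisfiable, the summands can be minimized simultaneously. The optima then project exactly onto the solutions of the system.

**Label Cover.** An instance of size $M$ consists of a bipartite graph with $s$ vertices, a label set $[p]$, and a map $\pi_{uv}:[p]\to[p]$ for each edge $uv$. A *cover* is a set of vertex-label pairs that contains, for every edge $uv$, both $(u,i)$ and $(v,\pi_{uv}(i))$ for some $i$.

Put $g=2^{\log^{1-\varepsilon/2}M}$. Under our assumption, no polynomial-time algorithm distinguishes the following cases (Arora et al., 1997; Raz, 1998; Kortsarz, 2001).

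- YES: some cover has exactly one label per vertex.
- NO: every cover has more than $gs$ pairs.

We construct a polynomial-size system $H$ with a *switch* $z_{u,i}$ for each vertex-label pair. A switch is a block of at most $d^2$ variables. It is *off* if its value lies in a fixed nonempty relation preserved by $\mathbf A$, and *on* otherwise. The system will have two properties.

- (S) In every solution, the switches that are on form a cover.
- (C) In the YES case, some solution has exactly $s$ switches on.

**Case 1: the variety is not congruence meet-semidistributive.** Take $G$ from fact 3. Preimages in $D$ of preserved relations on $G$ are preserved by $\mathbf A$. Using constants and variables for partial sums, we can therefore impose equations over $G$.

Each switch is one variable, read in $G$, and it is off when it equals $0$. Fix a nonzero $c\in G$, and require

$$\sum_iz_{u,i}=c\ \text{ for every vertex }u,\qquad\sum_{i:\,\pi_{uv}(i)=j}z_{u,i}=z_{v,j}\ \text{ for every edge }uv\text{ and label }j.$$

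For each edge $uv$, some $z_{v,j}$ is nonzero, and then so is some $z_{u,i}$ with $\pi_{uv}(i)=j$. This proves (S). Setting the switches of a cover with one label per vertex to $c$, and all others to $0$, proves (C).

**Case 2: the variety is not congruence modular.** Let $\mathbf F\subseteq D^{D^2}$ be the algebra of binary operations of $\mathbf A$. It is the free algebra of the variety on the two projections $\mathsf x,\mathsf y$. Let $R\subseteq\mathbf F^3$ be the subalgebra generated by

$$(\mathsf x,\mathsf x,\mathsf x),\ (\mathsf x,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf x),\ (\mathsf y,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf y),\ (\mathsf y,\mathsf y,\mathsf x).$$

Form an undirected graph on $\mathbf F$ by joining $\mu$ and $\nu$ whenever $(\mathsf x,\mu,\nu)\in R$. We claim that $\mathsf x$ and $\mathsf y$ lie in different components.

An edge $\mu\nu$ comes from an operation $f$ with

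$$f(\mathsf x,\mathsf x,\mathsf y,\mathsf y,\mathsf y,\mathsf y)=\mathsf x,\qquad f(\mathsf x,\mathsf y,\mathsf x,\mathsf y,\mathsf x,\mathsf y)=\mu,\qquad f(\mathsf x,\mathsf y,\mathsf x,\mathsf y,\mathsf y,\mathsf x)=\nu.$$

In any algebra of the variety, take $a,b,c,e$ and $\alpha,\beta,\theta$ as in the hypothesis of the shifting property. Put $u=f(a,b,c,e,c,e)$ and $u'=f(a,b,c,e,e,c)$, so that $u\,\theta\,u'$.

Modulo $\alpha$, the element $u$ equals $\mu(a,b)$. Modulo $\beta$, it equals $f(a,a,c,c,c,c)=a$, and so does $\mu(a,b)$. Hence $u\,\theta\,\mu(a,b)$. Likewise $u'\,\theta\,\nu(a,b)$, and so $\mu(a,b)\,\theta\,\nu(a,b)$.

A path from $\mathsf x$ to $\mathsf y$ would now give $a\,\theta\,b$. The variety would then be congruence modular by fact 4. This proves the claim.

Each switch takes values in $\mathbf F$, and it is off when it equals $\mathsf x$. For every Label Cover edge $uv$, introduce fresh blocks $\xi_0,\dots,\xi_p$. Require $\xi_0=\mathsf x$, $\xi_p=\mathsf y$, and

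$$(z_{u,i},\xi_{i-1},\xi_i)\in R,\qquad(z_{v,\pi_{uv}(i)},\xi_{i-1},\xi_i)\in R\qquad\text{for all }i\in[p].$$

If one of the two switches were off for every $i$, the $\xi_i$ would form a walk from $\mathsf x$ to $\mathsf y$. This proves (S).

For (C), set the switches of the cover to $\mathsf y$ and all others to $\mathsf x$. If $u$ has label $i^*$, set $\xi_i=\mathsf x$ for $i<i^*$ and $\xi_i=\mathsf y$ for $i\ge i^*$. Every required triple is then a generator of $R$.

**The training set.** Let $B$ be the system saying that every switch is off. Convert $H$ and $B$ into $\Gamma$-instances $I_H$ and $I_B$ on the union of their variables. Their auxiliary variables are disjoint, and the total number $n$ of variables is polynomial in $M$. The training set consists of $n^2$ copies of $I_H$ and one copy of $I_B$.

In the YES case, take an optimum of $I_H$ with $s$ switches on. Turning these switches off changes at most $d^2s$ variables. Give the auxiliary variables of $I_B$ values that are optimal after this change. The resulting prediction shows that $\mathrm{OPT}\le d^2s$.

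For large $M$, a $2^{\log^{1-\varepsilon}N}$-approximation therefore returns $x$ with $\mathrm{err}(x)\le gs$ and $\mathrm{err}(x)<n^2$. The second bound forces $x\in\mathrm{Opt}(I_H)$, so the switches that are on form a cover by (S). Each of them contributes at least $1$ to the distance from $\mathrm{Opt}(I_B)$, so this cover has size at most $gs$.

We can thus run the learner for its polynomial time bound, and accept exactly when its output describes a cover of size at most $gs$. This accepts every YES instance and no NO instance, a contradiction. □

## B PROOF OF COROLLARY 8

Suppose an NU operation preserves $\Delta$. Discard constraints that are unsatisfiable on their own, and treat each remaining constraint as a training instance. The distance from $x$ to its solution set is $0$ if $x$ satisfies it, and between $1$ and its arity otherwise. So Theorem 6 applies with a constant loss.

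Otherwise, build $H$ and $B$ over $\Delta$ as in Appendix A. This part of the construction does not use tractability. List every constraint of $H$ $n^2$ times and every constraint of $B$ once.

In the YES case, the optimum is $O(s)$. An approximate solution then satisfies $H$ and violates at most $gs$ constraints of $B$. Each switch that is on violates a constraint in its own part of $B$, so we again obtain a cover of size at most $gs$. □

## C PROOF OF THEOREM 10

Assume $\varepsilon<1$. We reduce from 3-coloring a graph of maximum degree four, which is NP-hard (Garey et al., 1976). Let its vertex set be $[M]$, with $M$ large. Split its edges into five matchings using Vizing's theorem, and put $W=M^{\lceil3/\varepsilon\rceil}$.

**The network.** For every vertex $i$, create nodes $s_i,t_i$ and edges $ss_i,t_it$. For every color $c$, add a directed path $P_{ic}$ with $W$ edges, an edge from $s_i$ to its start, and an edge from its end to $t_i$. For every graph edge $ij$ with $i<j$ and all colors $c\ne c'$, add a *cross edge* from the end of $P_{ic}$ to the start of $P_{jc'}$. The network has $m\le4MW$ edges.

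**The capacities.** Each matching defines one capacity vector. Cross edges of graph edges outside the matching get capacity $0$. For each edge $ij$ of the matching with $i<j$, the edges $t_it$ and $ss_j$ also get capacity $0$. All other capacities are $1$.

An integral maximum flow sends one unit through each unmatched vertex, and one unit through each matched pair in series. It therefore uses exactly one path $P_{ic}$ for each $i$. Such flows correspond exactly to the colorings that are proper on the matching. Each uses at most $4M$ edges outside the paths $P_{ic}$.

(⇒) If the graph has a proper 3-coloring, predict $1$ on the corresponding paths and $0$ elsewhere. The total error is at most $20M$. An $m^{1-\varepsilon}$-approximation then has error at most $20M\cdot4M\cdot W/M^3<W/2$.

(⇐) Suppose $\hat f$ has total error below $W/2$, and consider its nearest maximum flow in any of the five instances. That flow uses $P_{ic}$ exactly when $\hat f$ is positive on more than half of the edges of $P_{ic}$. So all five flows define the same coloring, which can be read off from $\hat f$. It is proper on every matching, and hence on the whole graph. □
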